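# Minimax Coordinatewise Estimation and Variable Selection for Sparse Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse halfspace labels a feature vector by the sign of a linear function that involves at most $s$ of its $d$ coordinates. Under a Gaussian design, the Euclidean error of learning such a rule is well understood. Much less is known about the accuracy of a single coefficient, or about the number of examples needed to identify the relevant variables. We determine both up to absolute constants. Write $L=\log(ed/s)$. With $n\ge sL$ noiseless labels, the minimax error is of order $\sqrt{sL}/n$ for one coefficient and $\sqrt{sL\log d}/n$ in the sup-norm. If every nonzero coefficient of the unit normal vector has magnitude at least $a$, the sample complexity of exact variable selection is of order $(\sqrt s/a)(L+\sqrt{\log d})$. These rates improve on earlier guarantees by factors as large as $\sqrt s$, up to logarithms. We also obtain the minimax rate in every symmetric norm, and all results extend to probit label noise. The upper bounds are attained by one-pass algorithms built from unbiased one-step corrections. The lower bounds show that coefficients too small to be learned act as label noise for the others.

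## 1 Introduction

Learning a sparse halfspace from random examples is a basic problem in high-dimensional classification. It is also studied as one-bit compressed sensing (Boufounos and Baraniuk, 2008). One observes Gaussian feature vectors $X_i\in\mathbb R^d$ with labels $\operatorname{sign}(X_i^T\theta)$, where the unit vector $\theta$ has at most $s$ nonzero entries. In many uses of such a rule, the individual coefficients matter as much as the predictions. For example, the user of a diagnostic rule wants to know which measurements must be collected and how much weight each one carries. Noiseless and nearly noiseless labels are of particular interest. In this regime the parameter can be estimated faster than $n^{-1/2}$, so the usual theory for low-dimensional parameters does not give the right answer.

Many methods have been developed to estimate $\theta$ in the Euclidean norm. Averaging the vectors $Y_iX_i$ (Servedio, 1999) and enforcing sparsity gives the rate $\sqrt{sL/n}$, where $L=\log(ed/s)$ (see Plan and Vershynin, 2013; Shen, 2020). On the other hand, Jacques et al. (2013) showed that any sparse vector that agrees with the labels has error $sL/n$ up to logarithms, and they proposed binary iterative hard thresholding (BIHT). Matsumoto and Mazumdar (2024) proved that normalized BIHT achieves this rate up to logarithms. The factor $s/n$ is necessary even when the support is known (Long, 1995). The transition between noisy and noiseless labels was studied by Hsu and Mazumdar (2024) for dense vectors and by Matsumoto and Mazumdar (2025) for sparse vectors. However, these fast rates control a single coordinate only through the Euclidean error.

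A second line of work concerns variable selection. For linear regression, its sample complexity was studied by Wainwright (2009) and Ndaoud and Tsybakov (2020), among others. For binary labels, Gopi et al. (2013) and Acharya et al. (2017) recover the support from specially designed measurements, which a learner with random examples cannot make. With Gaussian features, linear estimators and the Lasso can be used (Neykov et al., 2016; Shen, 2020), and Mazumdar and Sangwan (2025) treat vectors whose nonzero entries are all equal. The linear estimator has sup-norm error $\sqrt{\log d/n}$. To our knowledge, the best available bounds for noiseless labels are therefore, up to logarithms,
$$\min\{n^{-1/2},\,s/n\}\ \text{ for one coefficient},\qquad \min\{a^{-2},\,s/a\}\ \text{ examples for variable selection},$$
where $a$ is a lower bound on the nonzero magnitudes.

We show that both bounds are suboptimal, and we find the optimal ones. Our algorithms use the BIHT update on fresh batches of data. For any pilot estimate, the update is unbiased and its error is essentially isotropic Gaussian noise, with variance proportional to the error of the pilot. Correcting a sparse pilot by one step is the idea behind debiased regression (Zhang and Zhang, 2014; Javanmard and Montanari, 2018). Ndaoud and Tsybakov (2020) used it with sample splitting to reduce variable selection in regression to a Gaussian sequence model. Stagewise refinement of halfspaces appears in Balcan and Long (2013).

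Our contributions are as follows.

1. We determine the minimax risk for one coefficient and in every symmetric norm, at every probit noise level $\tau\in[0,1]$. No logarithmic factor is lost. The Euclidean case was already known up to logarithms.
2. We determine the sample complexity of exact variable selection. It contains a factor $\sqrt{\log d}$ in place of the familiar $\log d$, and it can be smaller in order than the sample size needed for sup-norm accuracy $a$.
3. We give two lower bound arguments that work at all sparsity levels, including $s$ proportional to $d$. One combines rotation invariance with a truncated second moment, a device also used by Reeves et al. (2019). The other compares a change in one coefficient with changes in about $\log s$ smaller ones, in the spirit of the cavity method (Mézard, 1989).

Section 2 describes the model and the algorithms. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

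## 2 Methodology

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants. The letters $c$ and $C$ denote positive absolute constants that may change between lines. We work under the following model.

**Assumption 1 (Gaussian design).** The examples $(X_i,Y_i)$, $i=1,\dots,n$, are independent, with
$$X_i\sim N(0,I_d),\qquad Y_i=\operatorname{sign}(X_i^T\theta+\tau Z_i),\qquad \|\theta\|_2=1 .$$
Here $Z_i\sim N(0,1)$ is independent of $X_i$, and $\tau\in[0,1]$ is known. The case $\tau=0$ gives noiseless labels.

**Assumption 2 (Sparsity).** The parameter belongs to $\Theta(s)=\{\theta:\|\theta\|_2=1,\ \|\theta\|_0\le s\}$, where $4\le s\le d$.

For variable selection we consider the subset $\Theta(s,a)\subset\Theta(s)$ of vectors whose nonzero entries all have magnitude at least $a$. We take $0<a\le s^{-1/2}$, since a larger $a$ forces fewer than $s$ nonzero entries.

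Let $\operatorname{Top}_s(z)$ keep the $s$ entries of $z$ that are largest in magnitude and set the others to zero. Let $\operatorname{Cut}_a(z)$ keep the entries of magnitude greater than $a/2$. Let $\operatorname{unit}(z)=z/\|z\|_2$, with $\operatorname{unit}(0)=e_1$. For a unit vector $\theta$ we have $\|\operatorname{unit}(z)-\theta\|_2\le2\|z-\theta\|_2$.

### 2.1 One-Step Estimation with an Arbitrary Pilot

Given a unit vector $v$, called the pilot, and a fresh batch of $b$ examples, define
$$\tilde\theta(v)=\lambda\Big[v+\sqrt{\frac\pi2}\,\frac1b\sum_{i=1}^b X_i\{Y_i-\operatorname{sign}(X_i^Tv)\}\Big],\qquad \lambda=\sqrt{1+\tau^2}.\tag{1}$$
Because the law of $X_i$ is known, the terms that involve $v$ cancel in expectation. The pilot therefore affects only the variance. An example contributes to the sum only when the pilot misclassifies it, and we denote the number of such examples by $N$.

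### 2.2 Multi-Stage Estimation of Sparse Parameters

A better pilot gives a less noisy one-step estimator, and thresholding this estimator gives a better pilot. Algorithm 1 repeats the two operations on batches of doubling size.

> **Algorithm 1: Estimation of the coefficients**
>
> **Input:** $n$ examples, $s$ and $\tau$.
>
> 1. Set $v_0=e_1$ and $T=\lfloor\log_2(n+1)\rfloor$.
> 2. For $t=1,\dots,T$, compute $\tilde\theta_t=\tilde\theta(v_{t-1})$ on $b_t=2^{t-1}$ fresh examples. Set $\hat\theta_t=\operatorname{Top}_s(\tilde\theta_t)$ and $v_t=\operatorname{unit}(\hat\theta_t)$.
>
> **Output:** the one-step estimator $\tilde\theta=\tilde\theta_T$, the sparse estimator $\hat\theta=\hat\theta_T$ and the pilot $v_T$.

### 2.3 Variable Selection

Thresholding the output of Algorithm 1 is not optimal for variable selection in every regime. A lower bound on the nonzero coefficients allows a more accurate pilot, as observed in the sequence model by Ndaoud (2019). In our model, this in turn lowers the noise in (1). Algorithm 2 uses this effect in its second step.

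> **Algorithm 2: Exact variable selection**
>
> **Input:** $s$, $a$, $\tau$ and a large absolute constant $K$.
>
> Set $\epsilon_0=\max(\tau,a\sqrt s)$, $\epsilon_*=\max(\tau,a\sqrt{s/\log d})$ and $\epsilon_t=2^{-t}\epsilon_0$. Let $T\ge0$ be the first index with $\epsilon_T\le\epsilon_*$.
>
> 1. Run Algorithm 1 on $\lceil KsL/\epsilon_0\rceil$ examples, and let $v$ be its final pilot.
> 2. For $t=0,\dots,T-1$, replace $v$ by $\operatorname{unit}[\operatorname{Cut}_a\{\tilde\theta(v)\}]$, computed on a fresh batch of size
> $$b_t=\big\lceil K\{(3/2)^tL\epsilon_t/a^2+(3/2)^{T-t}s/\epsilon_t\}\big\rceil .$$
> 3. Compute $\tilde\theta(v)$ on $\lceil K\epsilon_*\log d/a^2\rceil$ fresh examples.
>
> **Output:** the support and the signs of $\operatorname{Cut}_a\{\tilde\theta(v)\}$.

Both algorithms read each example once. They use $O(d)$ arithmetic operations per example and store $O(d)$ numbers.

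## 3 Theoretical Results

We first describe the error of the one-step estimator.

**Lemma 3.1.** *Under Assumption 1, for every fixed unit vector $v$, the estimator (1) is unbiased. On an enlarged probability space,*
$$\tilde\theta(v)-\theta=Sg+r,\qquad S=\lambda\sqrt{2\pi N}/b,$$
*where $g\sim N(0,I_d)$ is independent of $S$, and*
$$\mathbb ES^2\le 2\pi(\tau+\|v-\theta\|_2)/b,\qquad \mathbb E\|r\|_2^2\le5\,\mathbb ES^2 .$$

Lemma 3.1 does not require sparsity. The entire remainder $r$ has the same order as one coordinate of the Gaussian term.

A norm $\|\cdot\|$ on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $\mathbf 1_{[s]}$ and $g_{[s]}$ be the all-ones vector and a standard Gaussian vector, with all but the first $s$ entries set to zero. Define
$$\nu=\sqrt{\frac{\min(1,\ \tau+sL/n)}{n}},\qquad \Gamma=\sqrt L\,\|\mathbf 1_{[s]}\|+\mathbb E\|g_{[s]}\| .$$

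**Theorem 3.2.** *Under Assumptions 1 and 2, suppose that $n\ge sL$. For every coordinate $j$ and every symmetric norm,*
$$\inf_{\check\theta}\sup_{\theta\in\Theta(s)}\mathbb E|\check\theta_j-\theta_j|\asymp\nu,\qquad \inf_{\check\theta}\sup_{\theta\in\Theta(s)}\mathbb E\|\check\theta-\theta\|\asymp\nu\,\Gamma .$$
*The infima are over all estimators, and the constants do not depend on the norm. The outputs $\tilde\theta$ and $\hat\theta$ of Algorithm 1 attain the first and the second rate, respectively.*

Thus $\nu$ plays the role of the noise level in a Gaussian sequence model. When $\tau\ge sL/n$, one coefficient can be estimated at the rate $\sqrt{\tau/n}$, which is free of the dimension. When $\tau=0$, the rate is $\sqrt{sL}/n$. It would be $\sqrt s/n$ if the support were known, so an unknown support costs a factor $\sqrt L$ however large $n$ is.

**Corollary 3.3.** *Under Assumptions 1 and 2, for all $n\ge4\log d$, the minimax risk is of order $\nu$ for one coefficient and of order $\nu\sqrt{\log d}$ in the sup-norm.*

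For variable selection, let $n^*(d,s,a,\tau)$ be the smallest $n$ for which some estimator returns the support of $\theta$ with probability at least $3/4$ for every $\theta\in\Theta(s,a)$.

**Theorem 3.4.** *Under Assumptions 1 and 2, for all $0<a\le s^{-1/2}$,*
$$n^*(d,s,a,\tau)\asymp\frac{\sqrt s}{a}\Big\{\log\frac{ed}{s}+\sqrt{\log d}\Big\}+\frac{\tau\log d}{a^2}.$$
*Algorithm 2 attains this bound and also recovers the signs.*

Consider noiseless labels. For $a=1/s$, Theorem 3.4 lowers the earlier sample size from $s^2$ to $s^{3/2}$, up to logarithms. For $s\asymp d$ and $a\asymp d^{-1/2}$, it gives the order $d\sqrt{\log d}$, which lies strictly between the counting bound $d$ and the guarantee $d\log d$ of the linear estimator. Finally, Corollary 3.3 shows that sup-norm accuracy $a$ over $\Theta(s)$ takes order $\sqrt{sL\log d}/a$ examples. Variable selection is therefore strictly easier whenever $1\ll L\ll\log d$.

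## 4 Discussion

We have determined the coordinatewise risk and the sample complexity of variable selection for sparse Gaussian halfspaces. Both are governed by the examples that fall close to the decision boundary. The part of $\theta$ that cannot yet be learned makes their labels unpredictable, and this sets the noise level for every coefficient.

The results have several limitations. The guarantees hold for each fixed $\theta$, and not simultaneously for all $\theta$ on one design matrix. The algorithms take $s$, $\tau$ and, for variable selection, $a$ as inputs. We have not optimized the constants. The unbiasedness of (1) relies on the known Gaussian design, and the optimal rates for an unknown covariance or a general log-concave design are not settled here.

## Appendix A Theoretical Proofs

### A.1 Proof of Lemma 3.1

For a unit vector $v$, we have $\mathbb E\{X\operatorname{sign}(X^Tv)\}=\sqrt{2/\pi}\,v$. Applying this identity in $\mathbb R^{d+1}$ to $(X,Z)$ and $(\theta,\tau)/\lambda$ gives $\mathbb E(XY)=\sqrt{2/\pi}\,\theta/\lambda$. Hence (1) is unbiased.

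Let $D_i=Y_i-\operatorname{sign}(X_i^Tv)\in\{0,\pm2\}$ and $p=\mathbb P(D_i\ne0)$. Two halfspaces through the origin disagree with probability equal to their angle divided by $\pi$. Therefore
$$p\le\frac{\arctan\tau}{\pi}+\frac{\arccos(v^T\theta)}{\pi}\le\frac{\tau+\|v-\theta\|_2}{2}.$$
Since $\mathbb ES^2=2\pi\lambda^2p/b$ and $\lambda^2\le2$, the bound on $\mathbb ES^2$ follows.

Let $P$ be the orthogonal projection onto the span of $\theta$ and $v$, and let $\mathcal F$ be generated by the pairs $(PX_i,Z_i)$. The variables $D_i$ are $\mathcal F$-measurable, and the vectors $(I-P)X_i$ are independent of $\mathcal F$. Given $\mathcal F$, the vector $(I-P)\tilde\theta(v)$ is thus $N(0,S^2(I-P))$.

Take an independent $g'\sim N(0,I_d)$. Set $g=S^{-1}(I-P)\tilde\theta(v)+Pg'$ if $S>0$, and $g=g'$ otherwise. Then $g$ is standard Gaussian and independent of $\mathcal F$. The decomposition holds with
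$$r=P\{\tilde\theta(v)-\theta\}-SPg'.$$

The event $\{D_i\neq0\}$ depends only on the direction of $(PX_i,Z_i)$. This vector is standard Gaussian in a space of dimension at most three, so its length and direction are independent. Hence $\mathbb E(\|PX_i\|_2^2D_i^2)\le12p$. By unbiasedness, the first term of $r$ has second moment at most $\lambda^2(\pi/2)\,12p/b=3\,\mathbb ES^2$. The second term has second moment at most $2\,\mathbb ES^2$, and the cross term has mean zero. ∎

### A.2 Upper Bounds

We use repeatedly that a symmetric norm is monotone in the absolute values of the coordinates. In particular, $z\mapsto\|\operatorname{Top}_s(z)\|=\max_{|J|\le s}\|z_J\|$ is itself a norm.

**Lemma A.1.** *For every symmetric norm, $\theta\in\Theta(s)$, $z\in\mathbb R^d$ and $g\sim N(0,I_d)$,*
$$\|\operatorname{Top}_s(\theta+z)-\theta\|\le3\|\operatorname{Top}_s(z)\|,\qquad \mathbb E\|\operatorname{Top}_s(g)\|\le2\Gamma,\qquad \|\operatorname{Top}_s(z)\|\le2\Gamma\|z\|_2 .$$

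*Proof.* Let $\hat J$ be the selected set, and let $J$ be a set of size $s$ that contains the support of $\theta$. The error equals $z_{\hat J}-\theta_{J\setminus\hat J}$. Match each $j\in J\setminus\hat J$ with a distinct $j'\in\hat J\setminus J$. The selection rule gives $|\theta_j+z_j|\le|z_{j'}|$, so $|\theta_j|\le|z_j|+|z_{j'}|$. The first inequality follows.

For the second, choose $x\ge0$ with $\mathbb P(|g_1|>x)=s/d$. The bound $\mathbb P(|g_1|>x)\le e^{-x^2/2}$ gives $x\le\sqrt{2L}$. We have
$$\|\operatorname{Top}_s(g)\|\le x\|\mathbf 1_{[s]}\|+\|(|g|-x)_+\| .$$
The tail function of $|g_1|$ is log-concave. Given $|g_j|>x$, the excess $|g_j|-x$ is therefore stochastically smaller than $|g_1|$. The number $B$ of exceedances has mean $s$. Splitting the exceedances into groups of size at most $s$ gives
$$\mathbb E\|(|g|-x)_+\|\le\mathbb E\lceil B/s\rceil\;\mathbb E\|g_{[s]}\|\le2\,\mathbb E\|g_{[s]}\| .$$

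For the third, let $u$ be a Euclidean unit vector supported on a set $J$ of size $s$. Since $\mathbb E(g_J\mid u^Tg)=(u^Tg)u$, Jensen's inequality gives $\sqrt{2/\pi}\,\|u\|\le\mathbb E\|g_J\|\le\Gamma$. ∎

**Lemma A.2.** *For all $n\ge1$ and $\theta\in\Theta(s)$, the outputs of Algorithm 1 satisfy*
$$\mathbb E(\tilde\theta_j-\theta_j)^2\lesssim\nu^2,\qquad \mathbb E\|\hat\theta-\theta\|\lesssim\nu\Gamma,\qquad \mathbb E\|v_T-\theta\|_2\lesssim\nu\sqrt{sL}.$$

*Proof.* Let $u_t=\tau+\mathbb E\|v_t-\theta\|_2$. Apply Lemmas 3.1 and A.1 conditionally on $v_{t-1}$, and then use Jensen's inequality. For every symmetric norm this gives
$$\mathbb E\|\hat\theta_t-\theta\|\lesssim\Gamma\sqrt{u_{t-1}/b_t}.\tag{2}$$
For the Euclidean norm, $\Gamma\le2\sqrt{sL}$. Hence
$$u_t\le\tau+C\sqrt{sL\,u_{t-1}/b_t}\le\tau+u_{t-1}/4+C^2sL/b_t .$$
Starting from $u_0\le\tau+2$, induction gives $u_t\le2\tau+C'sL\,2^{-t}$ with $C'=\max(2,4C^2)$. We also have $u_t\le3$ and $b_T>n/4$. Therefore $u_{T-1}/b_T\lesssim\nu^2$, and (2) gives the last two claims. The first follows from Lemma 3.1, because $\mathbb E(Sg_j+r_j)^2\le12\,\mathbb ES^2$. ∎

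**Lemma A.3.** *For a sufficiently large absolute constant $K$, Algorithm 2 recovers the support and the signs of any $\theta\in\Theta(s,a)$ with probability at least $3/4$. The number of examples it uses is at most a constant times the bound in Theorem 3.4.*

*Proof.* Since $\tau\le\epsilon_0$, Lemma A.2 shows that the pilot from step 1 satisfies $\mathbb E\|v-\theta\|_2\le C\epsilon_0/\sqrt K$. It is thus within $\epsilon_0$ of $\theta$ except with probability $C/\sqrt K$.

Consider round $t$ of step 2, and condition on a pilot with $\|v-\theta\|_2\le\epsilon_t$. Since $\epsilon_t>\epsilon_*\ge\tau$, we have $\mathbb ES^2\le4\pi\epsilon_t/b_t$. Write $z=Sg+r$ and $\Delta=\operatorname{Cut}_a(\theta+z)-\theta$.

If $\theta_j\neq0$, then $|\Delta_j|\le2|z_j|$, because the coordinate is discarded only when $|z_j|\ge|\theta_j|/2$. If $\theta_j=0$, then $|\Delta_j|=|z_j|\mathbb 1\{|z_j|>a/2\}$. In both cases,
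$$|\Delta_j|\le2|r_j|+2|Sg_j|\,\mathbb 1\{\theta_j\ne0\text{ or }|Sg_j|>a/4\}.$$
Let $A=\{S^2\le a^2/(64L)\}$. On $A$, the condition $|Sg_j|>a/4$ implies $g_j^2>4L$. By the Cauchy–Schwarz inequality, $\mathbb E(g_j^2\mathbb 1\{g_j^2>4L\})\le\sqrt3\,e^{-L}\le s/d$. Since $g$ is independent of $S$,
$$\mathbb E(\|\Delta\|_2^2\mathbb 1_A)\le8\,\mathbb E\|r\|_2^2+16s\,\mathbb ES^2\le Cs\epsilon_t/b_t .$$
The new pilot is within $2\|\Delta\|_2$ of $\theta$. By Markov's inequality, it fails to be within $\epsilon_{t+1}$ with probability at most
$$\mathbb P(A^c)+\frac{Cs}{b_t\epsilon_t}\le\frac{CL\epsilon_t}{a^2b_t}+\frac{Cs}{b_t\epsilon_t}\le\frac CK\big\{(2/3)^t+(2/3)^{T-t}\big\}.$$
These probabilities sum to at most $C/K$.

Now condition on $\|v-\theta\|_2\le\epsilon_*$ in step 3. Lemma 3.1 and $\mathbb E\|g\|_\infty\lesssim\sqrt{\log d}$ give $\mathbb E\|\tilde\theta(v)-\theta\|_\infty\le Ca/\sqrt K$. The output is correct when this error is less than $a/2$. The total failure probability is at most $C/\sqrt K$, which is at most $1/4$ for large $K$.

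It remains to count the examples. Step 1 uses at most $CK\sqrt sL/a$. If $T\ge1$, then $\epsilon_0=a\sqrt s$ and $\epsilon_T>\epsilon_*/2$, so step 2 uses at most
$$CK\sum_{t<T}\Big\{\Big(\frac34\Big)^t\frac{L\epsilon_0}{a^2}+\Big(\frac34\Big)^{T-t}\frac{s}{\epsilon_T}\Big\}\le CK\,\frac{\sqrt s}{a}\big(L+\sqrt{\log d}\big).$$
Step 3 uses at most $CK(\sqrt{s\log d}/a+\tau\log d/a^2)$. ∎

### A.3 Information Bounds

Let $\mathcal D$ denote the sample, and let $\vartheta$ be a random parameter. We use three standard facts.

First, $I(\vartheta;\mathcal D)\le\mathbb E\,\mathrm{KL}(P_{\mathcal D\mid\vartheta}\|Q)$ for every law $Q$.

Second, let $\vartheta'$ be any randomized estimator. If a set $A$ satisfies $\mathbb P\{(\vartheta,z)\in A\}\le p$ for every fixed $z$, then Fano's inequality gives
$$\mathbb P\{(\vartheta,\vartheta')\in A\}\le\frac{I(\vartheta;\mathcal D)+\log2}{\log(1/p)}.\tag{3}$$

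Third, let $\theta'$ be drawn from the posterior, independently of $\theta$ given $\mathcal D$. Then $(\theta,\mathcal D)$ and $(\theta',\mathcal D)$ have the same law. For every estimator $\check\theta$ and every seminorm, the triangle inequality gives
$$\mathbb E\|\check\theta-\theta\|\ge\tfrac12\,\mathbb E\|\theta-\theta'\|.\tag{4}$$

We now choose $Q$. Fix $0<\epsilon\le1/2$. For $w\perp e_1$ with $\|w\|_2=\epsilon$, let $P_w$ be the law of $\mathcal D$ under
$$\theta=\sqrt{1-\epsilon^2}\,e_1+w.\tag{5}$$
Put $\omega=\sqrt{\epsilon^2+\tau^2}$ and $t_i=\sqrt{1-\epsilon^2}\,X_{i1}/\omega$. Under $Q$, the examples are independent, the features are standard Gaussian, and $Q(Y_i=y\mid X_i)=\Phi(yt_i)$, where $\Phi$ is the standard normal distribution function. In other words, $Q$ replaces $X_i^Tw$ by independent noise of the same variance.

**Lemma A.4.** *There are absolute constants $C_0$ and $C_1$ such that the following hold.*

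*(a) For every $w$ as above, $\mathrm{KL}(P_w\|Q)\le C_1n\epsilon^2/\omega$.*

*(b) Let $\Pi$ be a prior on such vectors, and let $P_\Pi=\int P_w\,d\Pi(w)$. Suppose that $\Pi\{w':w^Tw'>\epsilon^2/2\}\le e^{-2C_0n\omega}$ for every $w$ in its support. Then, with $w,w'$ drawn independently from $\Pi$,*
$$\mathrm{KL}(P_\Pi\|Q)\le1+\log\mathbb E\exp\{C_1n(w^Tw')_+/\omega\}.$$

*Proof.* Under $P_w$ we have $Y_i=\operatorname{sign}(t_i+V_i)$, where $V_i=(X_i^Tw+\tau Z_i)/\omega$ is standard normal and independent of $t_i$. The density of $t_i$ is at most $\omega$.

Let $\Lambda_w=dP_w/dQ$ and $R=-\sum_i\log\Phi(Y_it_i)$. Then $\Lambda_w\le e^R$ for every $w$. The function $\Phi(t)|\log\Phi(t)|^k$ is integrable on $\mathbb R$ for $k=1,2$. Hence, for an absolute constant $C_0$ and under every $P_w$,
$$\mathbb ER\le C_0n\omega,\qquad \operatorname{Var}(R)\le C_0n\omega.\tag{6}$$

Next, let $\rho=w^Tw'/\omega^2$, and let $V,V'$ be standard normal with correlation $\rho$. Set $\psi(t,\rho)=\operatorname{Cov}(\mathbb 1\{V>-t\},\mathbb 1\{V'>-t\})$. Generate two labels from the same $X_1$, one with $w$ and one with $w'$, using independent label noises. Given $t_1$, both equal $y$ with probability $\Phi(yt_1)^2+\psi(t_1,\rho)$. Dividing by $\Phi(yt_1)$ and summing over $y$ gives
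$$\mathbb E_Q(\Lambda_w\Lambda_{w'})=\Big[1+\mathbb E\frac{\psi(t_1,\rho)}{\Phi(t_1)\Phi(-t_1)}\Big]^n .$$
The identity of Plackett (1954) states that
$$\psi(t,\rho)=\int_0^\rho\frac{\exp\{-t^2/(1+x)\}}{2\pi\sqrt{1-x^2}}\,dx .$$
For $\rho\le1/2$ this is at most $\rho_+e^{-2t^2/3}$. Moreover, $\Phi(t)\Phi(-t)\gtrsim e^{-t^2/2}/(1+|t|)$. Integrating the ratio against the density of $t_1$, we obtain
$$\mathbb E_Q(\Lambda_w\Lambda_{w'})\le\exp(C_1n\omega\rho_+)=\exp\{C_1n(w^Tw')_+/\omega\}\qquad\text{if }\rho\le1/2.\tag{7}$$
We may take $C_1\ge2C_0$.

To prove (a) when $\tau\ge\epsilon$, use $\mathrm{KL}(P_w\|Q)\le\log\mathbb E_Q\Lambda_w^2$ and (7) with $w'=w$. When $\tau<\epsilon$, use $\mathrm{KL}(P_w\|Q)\le\mathbb ER\le C_0n\omega\le2C_0n\epsilon^2/\omega$.

To prove (b), let $F_w=\int\Lambda_{w'}\mathbb 1\{w^Tw'\le\epsilon^2/2\}\,d\Pi(w')$. The assumption on $\Pi$ gives
$$\log\frac{dP_\Pi}{dQ}\le\log\big(F_w+e^{R-2C_0n\omega}\big)\le\log(1+F_w)+(R-2C_0n\omega)_+ .$$
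Take the expectation with $w\sim\Pi$ and $\mathcal D\sim P_w$. By (6) and the inequality $(x-y)_+\le x^2/(4y)$ for $y>0$, the last term contributes at most $1/4$. Since $\mathbb E_{P_w}\Lambda_{w'}=\mathbb E_Q(\Lambda_w\Lambda_{w'})$, Jensen's inequality and (7) bound the first term by $\log2+\log\mathbb E\exp\{C_1n(w^Tw')_+/\omega\}$. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.3

Let $\kappa=sL/n\le1$, so that $\nu^2\asymp(\tau+\kappa)/n$. Set
$$k=\lfloor(s-1)/2\rfloor,\qquad m=s-1-k,\qquad q=\lfloor(d-1-m)/k\rfloor .$$
Then $s/4\le k\le s/2$ and $m\ge\max(2,s/3)$. Also $2q\ge\max(2,d/s)$, which implies $\log(2q)\ge L/3$.

Among the coordinates $2,\dots,d$, choose one block of size $m$ and $k$ further disjoint groups of size $q$. Let $\beta$ be uniform on the sphere of radius $h$ in the block. Independently, let $\delta$ have one nonzero entry in each group, of magnitude $\alpha$, with independent uniform positions and signs. We use (5) with $w=\beta+\delta$, so that $\epsilon^2=h^2+k\alpha^2$ and $\theta\in\Theta(s)$. The values of $h$ and $\alpha$ are chosen below.

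Suppose that $\alpha>0$, fix $\delta$, and draw $\delta^\circ$ from the prior. The number $B$ of groups in which the two agree is binomial with parameters $k$ and $1/(2q)$, and $\delta^T\delta^\circ\le\alpha^2B$. Also, $\delta^T\delta^\circ/\alpha^2$ is a sum of $k$ independent centered variables in $[-1,1]$. Hoeffding's inequality and a union bound give
$$\mathbb P(\delta^T\delta^\circ>k\alpha^2/4)\le\min\{e^{-k/32},\,2^k(2q)^{-k/4}\}\le e^{-c_1sL}\tag{8}$$
for an absolute constant $c_1>0$.

**Lemma A.5.** *One can choose $h$ and $\alpha$ so that $\epsilon\le1/2$, $h\gtrsim\nu\sqrt m$ and $I(\beta;\mathcal D)\lesssim s$.*

*Proof.* Fix an absolute constant $c_0\in(0,1/4]$ with $4C_0c_0\le c_1$ and $12C_1c_0\le1$.

If $\tau\ge c_0\kappa$, take $\alpha=0$ and $h^2=c_0m\tau/(4n)$. Then $\epsilon=h\le\tau/2$ and $h^2/m\asymp\nu^2$. Lemma A.4(a) gives $I(\beta;\mathcal D)\le C_1nh^2/\tau\lesssim s$.

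If $\tau<c_0\kappa$, take $\alpha\sqrt k=c_0\kappa$ and $h^2=k\alpha^2/(2L)$. Then $\epsilon\le1/2$, $h^2/m\asymp sL/n^2\asymp\nu^2$ and $c_0\kappa\le\omega\le2c_0\kappa$. Fix $\beta$, and let $\Pi$ be the law of $\beta+\delta$. Two vectors in its support have inner product $h^2+\delta^T\delta^\circ$. If this exceeds $\epsilon^2/2$, then
$$\delta^T\delta^\circ>(k\alpha^2-h^2)/2\ge k\alpha^2/4 .$$
Since $2C_0n\omega\le4C_0c_0sL\le c_1sL$, the bound (8) verifies the condition of Lemma A.4(b). Furthermore,
$$\frac{nh^2}{\omega}\le\frac{c_0s}{2},\qquad \frac{C_1n\alpha^2}{\omega}\le\frac{C_1c_0sL}{k}\le\frac L3\le\log(2q).$$
As $\mathbb E(2q)^B\le2^k$, we conclude that $\mathrm{KL}(P_\Pi\|Q)\le1+C_1c_0s/2+k\log2\lesssim s$. The law $Q$ does not depend on $\beta$, so the same bound holds for $I(\beta;\mathcal D)$. ∎

*Proof of Theorem 3.2.* The upper bounds are in Lemma A.2.

For the lower bounds, first use the prior of Lemma A.5, and let $\beta'$ be the block of a posterior draw $\theta'$. A spherical cap in $\mathbb R^m$ of angular radius $\phi\le\pi/2$ has normalized measure at most $(\sin\phi)^{m-1}$. By (3), for $0<\eta<1$,
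$$\mathbb P(\|\beta-\beta'\|_2\le\eta h)\le\frac{Cs+\log2}{(m-1)\log(1/\eta)}.$$
Since $m-1\ge s/6$, this is at most $1/2$ for a small absolute constant $\eta$. Hence $\mathbb E\|\beta-\beta'\|_2\gtrsim\nu\sqrt m$.

The joint law of the parameter and the sample is unchanged if one orthogonal map is applied both to $\beta$ and to the corresponding block of every $X_i$. Thus $\beta-\beta'$ is spherically symmetric in the block. Let $g^\circ$ be a standard Gaussian vector on the block. For every seminorm,
$$\mathbb E\|\beta-\beta'\|=\mathbb E\|\beta-\beta'\|_2\,\frac{\mathbb E\|g^\circ\|}{\mathbb E\|g^\circ\|_2}\gtrsim\nu\,\mathbb E\|g^\circ\| .$$
After relabeling the coordinates, we may assume that $j$ lies in the block. The seminorm $z\mapsto|z_j|$ and (4) then give the first lower bound. For a symmetric norm we have $\|\theta-\theta'\|\ge\|\beta-\beta'\|$ and $\mathbb E\|g_{[s]}\|\le3\,\mathbb E\|g^\circ\|$. The minimax risk is therefore at least $c\nu\,\mathbb E\|g_{[s]}\|$.

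It remains to prove the lower bound $c\nu\sqrt L\,\|\mathbf 1_{[s]}\|$. Jensen's inequality gives $\mathbb E\|g_{[s]}\|\ge\sqrt{2/\pi}\,\|\mathbf 1_{[s]}\|$, so we may assume that $L$ exceeds a large absolute constant. Take $h=0$ and $\alpha^2=c_2^2L(\tau+\kappa)/n$, where $0<c_2\le1/2$. Then $c_2\kappa/2\le\epsilon\le c_2$, and hence $\omega\ge c_2(\tau+\kappa)/4$. Lemma A.4(a) gives $I(\delta;\mathcal D)\le4C_1c_2kL$.

Choose $c_2$ small. By (3) and (8), a posterior draw $\delta'$ satisfies $\delta^T\delta'\le k\alpha^2/4$ with probability at least $1/2$. On this event, $\|\delta-\delta'\|_2^2\ge3k\alpha^2/2$. The nonzero entries of $\delta-\delta'$ have magnitude $\alpha$ or $2\alpha$, so there are at least $3k/8\ge3s/32$ of them. Thus $\|\delta-\delta'\|\ge\alpha\|\mathbf 1_{[s]}\|/11$. Since $\alpha\asymp\nu\sqrt L$, the result follows from (4). ∎

*Proof of Corollary 3.3.* For the sup-norm, $\Gamma\asymp\sqrt L+\sqrt{\log s}\asymp\sqrt{\log d}$ for every $4\le s\le d$. The upper bounds follow from Lemma A.2, and the lower bounds for $n\ge sL$ follow from Theorem 3.2.

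If $4\log d\le n<sL$, let $s'$ be the largest integer in $[4,s]$ with $s'\log(ed/s')\le n$. Maximality implies $s'\log(ed/s')\ge4n/5$. Theorem 3.2 applied to $\Theta(s')\subset\Theta(s)$ gives lower bounds of order $n^{-1/2}$ and $\sqrt{\log d/n}$, as required. ∎

### A.5 Proof of Theorem 3.4

**Lemma A.6.** *We have $n^*\gtrsim\sqrt sL/a+\tau\log d/a^2$.*

*Proof.* Let $k\in\{1,\lfloor s/4\rfloor\}$ and $q=\lfloor(d-1)/k\rfloor\ge3$. Choose $k$ disjoint groups of size $q$ among the coordinates $2,\dots,d$. Let $w$ have the entry $a$ at one independent uniform position in each group. Then $\epsilon=a\sqrt k\le1/2$, and (5) gives $q^k$ elements of $\Theta(s,a)$ with distinct supports.

By (3), success with probability $3/4$ requires
$$I(w;\mathcal D)\ge\tfrac34k\log q-\log2\ge\tfrac1{10}k\log q .$$
Lemma A.4(a) then gives $n\gtrsim\omega\log q/a^2$. For $k=\lfloor s/4\rfloor$, use $\omega\ge a\sqrt k$ and $\log q\ge L/2$. For $k=1$, use $\omega\ge\tau$ and $q=d-1$. ∎

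The next lemma supplies the remaining term. We hide many small signs in coefficients that are known to be nonzero. We then show that many changes to the support are nearly as plausible as the truth, because each has the same distributional effect as flipping about $\log s$ hidden signs.

**Lemma A.7.** *If $s$ exceeds a sufficiently large absolute constant, then $n^*\gtrsim\sqrt{s\log s}/a$.*

*Proof.* Suppose that $n\le c_3\sqrt{s\log s}/a$ for a small absolute constant $c_3$. Set
$$k=4\Big\lfloor\frac{\log_2s}{16}\Big\rfloor,\qquad M=8^k,\qquad m=k\Big\lfloor\frac{s}{40k}\Big\rfloor,\qquad \sigma=\frac{3a}{2\sqrt k}.$$
Then $M\le s^{3/4}$. For large $s$ we have $k\asymp\log s$, $m\asymp s$, $m+kM\le s/20$ and $\sigma\le a$.

*Step 1: the prior.* We use disjoint pairs of coordinates among $2,\dots,d$, of two kinds.

- There are $m$ *nuisance pairs*. The $i$th has entries $(2a+\sigma\zeta_i/\sqrt2,\ 2a-\sigma\zeta_i/\sqrt2)$, where $\zeta_i\in\{\pm1\}$.
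- For each integer $\ell\in[k/4,k]$, there are $M$ *switch pairs of type $\ell$*. Switch pair $j$ has entries $(3a,0)$ if $\xi_j=0$, and $(3a\cos\phi_\ell,\,3a\sin\phi_\ell)$ if $\xi_j=1$. Here $\phi_\ell=\arccos\{1-\ell/(2k)\}$.

All signs $\zeta_i$ and bits $\xi_j$ are independent and uniform. The two values of a switch pair of type $\ell$ have the same norm and are at distance $2\sigma\sqrt\ell$. Since $\cos\phi_\ell\in[1/2,7/8]$, all nonzero entries are at least $a$.

The total squared norm of the pairs is nonrandom and at most $9a^2s/20\le9/20$. Choose $\theta_1>0$ so that $\|\theta\|_2=1$, and set the remaining coordinates to zero. Then $\theta\in\Theta(s,a)$, and its support determines $\xi$. We can write
$$\theta=\mu(\xi)+\sigma\sum_{i=1}^m\zeta_if_i,\qquad \|\mu(\xi)\|_2^2=1-m\sigma^2\ge1/2,$$
where $f_i$ equals $(1,-1)/\sqrt2$ on the $i$th nuisance pair. The vectors $f_i$ are orthonormal and orthogonal to every $\mu(\xi)$.

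Let $\mathbf X$ be the design matrix, $Y$ the label vector and $G=\mathbf X[f_1,\dots,f_m]$. For $u\in\mathbb R^n$, define
$$F(u)=2^{-m}\sum_{z\in\{\pm1\}^m}\prod_{i=1}^n\Phi\Big(\frac{Y_i\{u_i+\sigma(Gz)_i\}}{\tau}\Big),$$
where $\Phi(x/0)$ means $\mathbb 1\{x>0\}$. The posterior probability of a bit vector $\xi'$ is proportional to $F(\mathbf X\mu(\xi'))$.

Condition on $\xi$, and write $\mu=\mu(\xi)$, $U=\mathbf X\mu$ and $\mathcal W=(U,G,Y)$. The law of $\mathcal W$ does not depend on $\xi$, and $F(U)>0$ almost surely. Consider any vector $\mu'$ that is orthogonal to all $f_i$ and satisfies
$$\|\mu'\|_2=\|\mu\|_2,\qquad \|\mu'-\mu\|_2=2\sigma\sqrt\ell .$$
Let $\rho_\ell=1-2\sigma^2\ell/\|\mu\|_2^2$. Then $\mu'-\rho_\ell\mu$ is orthogonal to $\mu$ and to all $f_i$. Given $\mathcal W$, the vector $\mathbf X\mu'$ is therefore Gaussian with mean $\rho_\ell U$ and covariance $(1-\rho_\ell^2)\|\mu\|_2^2I_n$. In particular,
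$$p_\ell(\mathcal W):=\mathbb P\{F(\mathbf X\mu')\ge2^{-k}F(U)\mid\mathcal W\}$$
depends on $\mu$ and $\mu'$ only through $\ell$.

*Step 2: an auxiliary experiment.* We claim that
$$\mathbb P\Big\{\max_{k/4\le\ell\le k}p_\ell(\mathcal W)\ge2^{-k-1}\Big\}\ge\frac{24}{25}.\tag{9}$$
This statement concerns only the law of $\mathcal W$, so we may prove it in another experiment with the same law.

Let $e_1,f_1,\dots,f_{m+k}$ be orthonormal. Use (5) with $w=\sigma\sum_{i\le m+k}\zeta_if_i$ and independent uniform signs. Here $\epsilon=\sigma\sqrt{m+k}\le1/2$. Let $\chi$ be the vector of the last $k$ signs, and put
$$\mu_\chi=\sqrt{1-\epsilon^2}\,e_1+\sigma\sum_{i=1}^k\chi_if_{m+i}.$$
This vector has squared norm $1-m\sigma^2$ and is orthogonal to $f_1,\dots,f_m$. Given $\chi$, the triple $\mathcal W=(\mathbf X\mu_\chi,G,Y)$ thus has the same law as in Step 1. The posterior probability of $\chi'$ is proportional to $F(\mathbf X\mu_{\chi'})$. If $\chi$ and $\chi'$ differ in $\ell$ places, then $\|\mu_\chi-\mu_{\chi'}\|_2=2\sigma\sqrt\ell$.

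Lemma A.4(a) gives $I(\zeta;\mathcal D)\le C_1n\epsilon$. Divide the signs into $(m+k)/k$ blocks of size $k$. The blocks are independent, so their mutual informations with $\mathcal D$ sum to at most $I(\zeta;\mathcal D)$. By symmetry these mutual informations are equal. For small $c_3$ we obtain
$$I(\chi;\mathcal D)\le\frac{C_1kn\sigma}{\sqrt{m+k}}\le Cc_3k\le\frac{k}{1600}.$$

Call $\chi'$ *near* if it differs from $\chi$ in fewer than $k/4$ places. Such a Hamming ball has prior mass at most $e^{-k/8}$. By (3), a posterior draw is near with probability at most $1/100$ when $k$ is large. By Markov's inequality, the near vectors have total posterior mass at most $1/2$ with probability at least $49/50$.

When this happens, $\chi$ itself has posterior mass at most $1/2$, while some vector that is not near has mass at least $2^{-k-1}$. Hence the event
$$A=\{F(\mathbf X\mu_{\chi'})\ge2^{-k}F(\mathbf X\mu_\chi)\text{ for some }\chi'\text{ that is not near}\}$$
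has probability at least $49/50$. By Markov's inequality again, $\mathbb P(A\mid\mathcal W,\chi)\ge1/2$ with probability at least $24/25$. A union bound gives $\mathbb P(A\mid\mathcal W,\chi)\le2^k\max_{k/4\le\ell\le k}p_\ell(\mathcal W)$, which proves (9).

*Step 3: many competing supports.* Return to the prior of Step 1. Condition on $\xi$ and on a value of $\mathcal W$ in the event of (9). Fix $\ell$ with $p=p_\ell(\mathcal W)\ge2^{-k-1}$.

For each switch pair $j$ of type $\ell$, let $\mu+\Delta_j$ be the vector obtained by flipping $\xi_j$. The $M$ vectors $\Delta_j$ are mutually orthogonal. They have a common length $\gamma\le3a$ and satisfy $\Delta_j^T\mu=-\gamma^2/2$. After projection onto $\mu^\perp$, the cosine of the angle between any two of them has magnitude
$$\frac{\gamma^2}{4\|\mu\|_2^2-\gamma^2}\le\gamma^2\le\frac9s\le\frac1M .$$

We use the inequality of Gebelein (1941) in its vector form, which follows from the Hermite expansion. If $V,V'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $|\operatorname{Cov}\{H(V),H(V')\}|\le|\rho|\operatorname{Var}H(V)$ for every square-integrable $H$.

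Let $B$ count the pairs $j$ of type $\ell$ with $F(\mathbf X(\mu+\Delta_j))\ge2^{-k}F(U)$. Its conditional mean is $Mp\ge2^{2k-1}$. By the inequality above, its conditional variance is at most $2Mp$. Chebyshev's inequality gives $B\ge2^{2k-2}$ except with conditional probability $2^{4-2k}$. In that case the posterior probability of the true $\xi$ is at most $2^k/B\le2^{2-k}$.

For any estimator, the probability of being correct while reporting a value of posterior mass at most $2^{2-k}$ is at most $2^{2-k}$. Every estimator therefore recovers $\xi$ with probability at most
$$1/25+2^{4-2k}+2^{2-k}<3/4 .$$
Since the support determines $\xi$, the lemma follows. ∎

*Proof of Theorem 3.4.* The upper bound is Lemma A.3. Lemmas A.6 and A.7 give
$$n^*\gtrsim\frac{\sqrt s}{a}\big(L+\sqrt{\log s}\big)+\frac{\tau\log d}{a^2}.$$
For bounded $s$, this follows from Lemma A.6 alone, because $L\ge1$. Since $\sqrt{\log d}\le L+\sqrt{\log s}$, the lower bound matches the upper bound. ∎

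## References

Acharya, J., Bhattacharyya, A., and Kamath, P. (2017). Improved bounds for universal one-bit compressive sensing. In *IEEE International Symposium on Information Theory*.

Balcan, M.-F. and Long, P. M. (2013). Active and passive learning of linear separators under log-concave distributions. In *Conference on Learning Theory*.

Boufounos, P. T. and Baraniuk, R. G. (2008). 1-bit compressive sensing. In *Conference on Information Sciences and Systems*.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, 21.

Gopi, S., Netrapalli, P., Jain, P., and Nori, A. (2013). One-bit compressed sensing: Provable support and vector recovery. In *International Conference on Machine Learning*.

Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. In *Conference on Learning Theory*.

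Jacques, L., Laska, J. N., Boufounos, P. T., and Baraniuk, R. G. (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Transactions on Information Theory*, 59.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: Optimal sample size for Gaussian designs. *Annals of Statistics*, 46.

Long, P. M. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6.

Matsumoto, N. and Mazumdar, A. (2024). Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *Journal of the ACM*, 71.

Matsumoto, N. and Mazumdar, A. (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. In *Conference on Learning Theory*.

Mazumdar, A. and Sangwan, N. (2025). Exact recovery of sparse binary vectors from generalized linear measurements. In *International Conference on Machine Learning*.

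Mézard, M. (1989). The space of interactions in neural networks: Gardner's computation with the cavity method. *Journal of Physics A*, 22.

Ndaoud, M. (2019). Interplay of minimax estimation and minimax support recovery under sparsity. In *Algorithmic Learning Theory*.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, 66.

Neykov, M., Liu, J. S., and Cai, T. (2016). L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *Journal of Machine Learning Research*, 17.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41.

Plan, Y. and Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory*, 59.

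Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. In *Conference on Learning Theory*.

Servedio, R. A. (1999). On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm. In *Conference on Computational Learning Theory*.

Shen, J. (2020). One-bit compressed sensing via one-shot hard thresholding. arXiv:2007.03641.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 55.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society: Series B*, 76.
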